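# Minimal Repair of Reasoning Shortcuts: A Classification for All Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint set admits a reasoning shortcut if it is satisfied by a concept mapping other than the intended one. Shortcuts can be removed by pinning neural outputs to their intended labels, and Takemura, Inoue and Nishino left open how well a smallest repair can be approximated. We classify this problem for every finite constraint language over every finite set of concepts, allowing auxiliary variables. Unless checking the intended mapping is already NP-complete, the answer depends on one computable invariant of the language, its rank $\rho$. If $\rho\le2$, a smallest repair can be found in polynomial time. If $3\le\rho<\infty$, the problem is approximable within $1+\ln\rho$ but has no polynomial-time approximation scheme unless P = NP. If $\rho=\infty$, approximation within $2^{(\log n)^{1-\varepsilon}}$ is NP-hard. The algorithms rest on a structure theorem: whenever the rank is finite, the repairs are exactly the spanning subfamilies of a family of subspaces of dimension at most $\rho$, even if the constraints are not linear.

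## 1 Introduction

A neurosymbolic system predicts concepts with a neural network and checks them against logical rules. If the rules have several solutions, training can settle on the wrong one. This is called a *reasoning shortcut* (Marconato et al. 2023).

Takemura, Inoue and Nishino (2026) model the situation as a constraint satisfaction problem (CSP). Their greedy algorithm removes shortcuts by adding pins $\phi(v)=\phi^*(v)$, where $\phi^*$ is the intended mapping. Each pin costs an annotation, so one wants as few as possible. They prove NP-hardness for a version in which one candidate constraint can pin many outputs, and list approximation algorithms as an open direction.

A designer works with particular rules, so the useful question is *which rules allow optimal or nearly optimal repair*.

**Example 1 (Motivating Example).** Let the constraints have the form $x+y\equiv z\pmod m$. For $m=8$, every repair with no redundant pin is optimal. For $m=10$ this fails, but an optimal repair can still be found in polynomial time. For $m=30$ the problem is NP-hard, though approximable within $11/6$. For Boolean rules $x\wedge y\to z$, no constant factor is achievable unless P = NP. In all four cases, shortcuts can be detected in polynomial time.

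We explain these differences by the *rank* $\rho$ of a language (Definition 3). Our results are as follows.

- *Structure.* If $\rho$ is finite, each output can be assigned a subspace of dimension at most $\rho$ so that the repairs are exactly the spanning sets (Theorem 1). Greedy repair followed by deletion of redundant pins is therefore within a factor $\rho$ of optimal.
- *Algorithms.* Enough of this representation can be computed with a CSP solver. Optimal repair for $\rho\le2$ then reduces to matroid parity over several fields at once (Theorems 2 and 3).
- *Classification.* Hardness results for larger ranks complete the following table (Theorems 4 and 5). *Taylor* is the algebraic condition under which satisfiability with pins is tractable.

| Language | Minimal repair |
|---|---|
| Taylor, $\rho\le2$ | polynomial time |
| Taylor, $3\le\rho<\infty$ | approximable within $1+\ln\rho$; NP-hard within some constant $>1$ |
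| Taylor, $\rho=\infty$ | NP-hard within $2^{(\log n)^{1-\varepsilon}}$ |
| not Taylor | checking the intended mapping is NP-complete |

Section 2 reviews earlier work, and Section 3 defines the problem and the rank. Section 4 proves the structure theorem. Section 5 gives the algorithms and lower bounds, and Section 6 lists open questions. The appendix contains the matroid parity algorithm.

## 2 Related Works

### 2.1 Reasoning Shortcuts and Defining Sets

Takemura et al. (2026) study unrestricted constraints. Xu (2026) extends their symmetry analysis to outputs with different domains and studies the complexity of finding symmetries. Neither classifies repair by constraint language.

Elsewhere a repair is called a defining set or a set of clues. Finding a smallest one is $\Sigma_2^p$-complete for several particular problems (Hatami and Maserrat 2005; Demaine et al. 2018). Repair for Horn rules includes the NP-hard minimum key problem (Lucchesi and Osborn 1978). Boolean classifications are known for uniqueness of solutions (Juban 1999) and for several other optimization problems (Khanna et al. 2001). We know of no earlier classification of minimum defining sets over finite domains.

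### 2.2 Algebraic Methods and Matroid Parity

We use the CSP dichotomy theorem (Bulatov 2017; Zhuk 2020). Our gadgets use the indicator construction of Jeavons, Cohen and Gyssens (1997). The rank is modelled on the uniform dimension of a module. Restricting to images of minimal idempotent maps is the basic method of tame congruence theory (Hobby and McKenzie 1988), and Lemma 5 is related to a theorem of Pálfy (1984). We prove the facts we need directly.

Lovász (1981) solved matroid parity over a single field, and Dress and Lovász (1987) extended the associated min-max formula. Our representation can involve several characteristics. The appendix adapts Lovász's method to this case, following ideas in the presentation by Schrijver (2003, Chapter 43).

## 3 Preliminaries

Fix a set $S$ of $r\ge2$ concept labels. A *language* $\Gamma$ is a finite set of relations on $S$. Running times are for fixed $\Gamma$.

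**Definition 1 (Instance).** A $\Gamma$-instance has a finite set $N$ of *outputs*, a finite set of *auxiliary variables*, and constraints $R(x_1,\dots,x_k)$ with $R\in\Gamma$. A mapping $\phi:N\to S$ is *valid* if it extends to an assignment satisfying all constraints. We write $\Phi$ for the set of valid mappings.

Auxiliary variables represent internal symbols of the rules, such as carry digits. They cannot be annotated and need not be determined. Mappings need not be bijective.

**Definition 2 (Repair).** For $\phi^*\in\Phi$, a set $T\subseteq N$ is a *repair* if no other valid mapping agrees with $\phi^*$ on $T$. The smallest size of a repair is denoted by $\mathrm{opt}$. The problem $\mathrm{MinRepair}(\Gamma)$ takes an instance and a mapping $\phi^*:N\to S$. It asks for a smallest repair, or for a report that $\phi^*$ is invalid.

A *polymorphism* of $\Gamma$ is a map $F:S^n\to S$ that preserves each relation when applied coordinatewise. It is *idempotent* if $F(x,\dots,x)=x$. We call $\Gamma$ *Taylor* if it has an idempotent polymorphism satisfying $F(x,y,z,x)=F(y,x,y,z)$. Satisfiability of $\Gamma$-instances with some variables fixed to given labels is in P if $\Gamma$ is Taylor, and is NP-complete otherwise (Bulatov 2017; Zhuk 2020; this form of the condition is due to Kearnes, Marković and McKenzie 2014).

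**Definition 3 (Rank).** A tuple $(b_1,\dots,b_n)$ of labels different from $a$ is *independent at $a$* if every idempotent polymorphism $F$ of arity $n+1$ satisfies
$$F(a,b_1,\dots,b_n)=a\iff F(a,a,\dots,a,b_i,a,\dots,a)=a\ \text{ for all } i.$$
On the right, $b_i$ keeps its position. Repeated labels are allowed. The *rank* $\rho=\rho(\Gamma)$ is the supremum of the lengths of independent tuples, over all $a\in S$.

**Proposition 1.** If some pair $(b,b)$ is independent, then $\rho=\infty$. Otherwise $1\le\rho\le r-1$. In particular, $\rho$ is computable.

*Proof.* Tuples of length one are independent. Adding dummy arguments to $F$ shows that subtuples of independent tuples are independent. This gives the second statement.

Suppose $(b,b)$ is independent at $a$. Applying this to $F(x_0,x_1,x_2,\dots,x_2)$ shows that $F(a,b,\dots,b)=a$ exactly when $F(a,b,a,\dots,a)=a$ and $F(a,a,b,\dots,b)=a$. By induction, $(b,\dots,b)$ is independent for every length. ∎

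**Example 2 (Ranks).**

- *Two-digit sums $x+y=t$.* The operation that returns $x_1$ if $x_2=x_0$, and $x_0$ otherwise, is a polymorphism. It shows that no pair is independent, so $\rho=1$.
- *Addition modulo $m$.* The idempotent polymorphisms are the affine combinations. A tuple is independent exactly when the cyclic groups generated by the $b_i-a$ form a direct sum. So $\rho$ is the number of distinct primes dividing $m$.
- *2-CNF.* The majority operation shows that $\rho=1$.
- *Horn rules $x\wedge y\to z$.* The idempotent polymorphisms are the conjunctions. The pair $(0,0)$ is independent at $1$, so $\rho=\infty$.

**Definition 4 (Mixed Space).** A *mixed space* is a direct sum $L=L_1\oplus\dots\oplus L_m$ of finite vector spaces, each over its own field. A *subspace* is a direct sum of subspaces of the $L_i$, and its dimension is the sum of their dimensions. Sums, intersections, complements and quotients are taken componentwise and obey the usual dimension formulas.

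## 4 Theoretical Framework

This section proves the following theorem. It does not require $\Gamma$ to be Taylor.

**Theorem 1 (Repairs Are Spanning Sets).** Suppose $\rho<\infty$. For every instance and every valid $\phi^*$, there are a mixed space $L$ and subspaces $X_v$ $(v\in N)$ of dimension at most $\rho$ such that
$$T\text{ is a repair}\iff\sum_{v\in T}X_v=L.$$

**Corollary 1.** If $\rho<\infty$, every inclusion-minimal repair has size at most $\rho\cdot\mathrm{opt}$.

*Proof.* Such a repair has at most $\dim L$ members, and $\dim L\le\rho\cdot\mathrm{opt}$. ∎

Fix the instance and $\phi^*$, and assume $\rho<\infty$. We write $0$ for $\phi^*$ and, at an output $v$, also for the label $\phi^*(v)$. The *support* of a mapping $g$ is $\operatorname{supp}g=\{v:g(v)\ne0\}$. Thus $T$ is a repair exactly when no nonzero $g\in\Phi$ vanishes on $T$.

### 4.1 Operations of an Instance

An $n$-ary *operation* is a family of maps $f_x:S^n\to S$, one for each variable $x$, that preserves the constraints. That is, for every constraint $R(x_1,\dots,x_k)$ and all $t^1,\dots,t^n\in R$,
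$$\big(f_{x_j}(t^1_j,\dots,t^n_j)\big)_{j\le k}\in R.$$
Operations are closed under composition. Every polymorphism gives an operation, and every satisfying assignment gives a constant operation.

Let $\mathcal P$ consist of the operations with $f_v(0,\dots,0)=0$ at every output $v$, and let $\mathcal P_1$ be its unary part. From now on we consider only the output components, acting coordinatewise on mappings. The following properties are immediate.

- **(P1)** $\mathcal P$ contains the projections and the constant $0$. It is closed under composition and preserves $\Phi$.
- **(P2)** If $f\in\mathcal P$, $\bar h$ is a tuple of valid mappings, and $f(\bar0,\bar h)=0$, then $f(\,\cdot\,,\bar h)\in\mathcal P$.
- **(P3)** If $F$ is an idempotent polymorphism, then $F(\phi^*,\,\cdot\,)\in\mathcal P$.
- **(P4)** If $\Gamma$ is Taylor, a member of $\mathcal P_1$ with prescribed table entries can be found in polynomial time, or shown not to exist. Indeed, its tables are the solutions of a pinned $\Gamma$-instance with one variable for each pair $(x,b)$.

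We write $f^{(i)}(x)=f(0,\dots,0,x,0,\dots,0)$, with $x$ in position $i$.

### 4.2 Charts

A *deviation* is a pair $u=(v,b)$ with $v\in N$ and $b\ne0$. A map $m\in\mathcal P_1$ sends it to $(v,m_v(b))$, and *kills* it if $m_v(b)=0$. Call $u$ *minimal* if, whenever $m$ does not kill $u$, some member of $\mathcal P_1$ sends $m(u)$ back to $u$. By finiteness, every deviation can be sent to a minimal one.

For each minimal $u$, choose $e\in\mathcal P_1$ with $ee=e$ and $e(u)=u$ such that
$$\text{every } m\in\mathcal P_1 \text{ fixing } u \text{ is injective on each set } U_v:=e_v(S).\tag{1}$$
To find $e$, start with the identity. While some $m$ violates (1), replace $e$ by $(eme)^{r!}$. Each step decreases $\sum_v|U_v|$.

We call $(u,e)$ a *chart*. A *unit* of the chart is a map in $\mathcal P_1$ that does not kill $u$. Define
$$W_v=\{b\in U_v: m_v(b)=0\text{ for every non-unit }m\},\qquad V=\Phi\cap\prod_{v}W_v.$$
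If $u=(v,b)$, then $b\in W_v$. We use primes for the corresponding objects of a second chart.

**Lemma 1.** Every unit $m$ has an *inverse* $m^-=em^-\in\mathcal P_1$ such that $m^-m$ is the identity on every $U_v$. Consequently:

- (a) a unit kills no nonzero element of any $U_v$;
- (b) a map in $\mathcal P_1$ kills a given nonzero element of $W_v$ exactly when it is a non-unit;
- (c) for $g\in V$, units preserve $\operatorname{supp}g$, and non-units send $g$ to $0$.

*Proof.* Choose $m_1$ with $m_1m(u)=u$. By (1), $k=em_1m$ permutes each $U_v$. Take $m^-=k^{r!-1}em_1$. The consequences follow from the definition of $W_v$. ∎

Two charts are *linked* if some $m\in\mathcal P_1$ sends a nonzero element of some $W_v$ to a nonzero element of $W'_v$.

**Lemma 2.**

- (a) Being linked is an equivalence relation. For linked charts, some map in $\mathcal P_1$ sends $V$ into $V'$ and preserves supports.
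- (b) If a unit $n$ of the first chart maps every $U_v$ onto $U'_v$, then it maps every $W_v$ into $W'_v$, and the charts are linked.
- (c) Every $m\in\mathcal P_1$ with $m=em$ maps each $W_v$ into itself.

*Proof.* (a) Suppose $m$ sends $b$ to $b'$ as in the definition, and put $n=e'm$. This is a unit of the first chart. If $k$ is a non-unit of the second chart, then $kn$ kills $b$, so it kills every $W_w$. Hence $n$ maps every $W_w$ injectively into $W'_w$. This gives transitivity and the statement about supports. The inverse $n^-$ gives symmetry, and reflexivity is clear.

(b) A non-unit $k$ of the second chart kills $u'$, which is the image under $n$ of a nonzero element of some $U_v$. By Lemma 1(a), $kn$ is a non-unit of the first chart, so it kills every $W_w$. Thus $n$ maps $W_w$ into $W'_w$, and it does not kill $u$.

(c) This is clear for non-units. For units, apply (b) with both charts equal. ∎

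We keep one chart from each equivalence class. At most $r|N|$ charts are kept.

**Lemma 3.** Let $g$ have inclusion-minimal support among the nonzero members of $\Phi$. Then some kept chart has a member of $V$ with the same support.

*Proof.* Take $v\in\operatorname{supp}g$, and choose $m$ sending $(v,g(v))$ to a minimal deviation $u$, with chart $(u,e)$. The mapping $h=em(g)$ is nonzero at $v$, so $\operatorname{supp}h=\operatorname{supp}g$ by minimality. A non-unit sends $h$ to a valid mapping of strictly smaller support, hence to $0$. Thus $h\in V$. Now apply Lemma 2(a). ∎

### 4.3 Linear Structure

Let $g\in V$ and $h\in V'$ belong to kept charts. They *interact* if some binary $f\in\mathcal P$ satisfies
$$f(g,0)=f(0,h)=0\ne f(g,h).$$
A chart is *linear* if $V$ has two nonzero members with different supports.

**Lemma 4.**

- (a) If $g$ and $h$ interact, they belong to the same chart, and that chart is not linear.
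- (b) Let $g_1,\dots,g_n$ belong to kept charts, and suppose $g_i$ and $g_j$ do not interact for $i\ne j$. If $f\in\mathcal P$ and $f^{(i)}(g_i)=0$ for all $i$, then $f(g_1,\dots,g_n)=0$.

*Proof.* (a) Choose $v$ with $f(g,h)(v)\ne0$. Then $g(v)$ and $h(v)$ are nonzero. By (P2), $m=f(\cdot,h)$ and $n=f(g,\cdot)$ belong to $\mathcal P_1$. They send $g(v)$ and $h(v)$, respectively, to the same nonzero label. So each is a unit of the corresponding chart, and $n^-m$ sends $g(v)$ to $h(v)$. The charts are linked, hence equal.

Let $g'\in V$ be nonzero. Since $m$ is a unit, $f(g',h)$ has the support of $g'$. Since $f(\cdot,0)$ is a non-unit, $f(g',0)=0$, and so $f(g',\cdot)\in\mathcal P_1$. This map does not send $h$ to $0$, so $f(g',h)$ also has the support of $h$. Thus all nonzero members of $V$ have the same support.

(b) Suppose not. Choose a minimal set $J$ of positions such that $f$ has a nonzero value when the arguments outside $J$ are replaced by $0$. Then $|J|\ge2$. Leave two positions $i,j\in J$ free and fix the others at these values. By minimality and (P2), the resulting binary operation is in $\mathcal P$. It shows that $g_i$ and $g_j$ interact. ∎

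**Lemma 5.** For a kept linear chart, $V$ is a vector space over a finite field, with zero $0$. Addition and multiplication by each scalar are given by members of $\mathcal P$. There is also a binary $d\in\mathcal P$ with $d(x,0)=x$ on every $U_v$ and $d(x,x)=0$ on every $W_v$.

*Proof.* By Lemma 4(a), no members of $V$ interact, whether equal or distinct. So Lemma 4(b) applies to every tuple from $V$. Write $e\mathcal P=\{f\in\mathcal P:f=ef\}$.

*Step 1: $V$ is closed under $e\mathcal P$.* Let $f\in e\mathcal P$, and let $k$ be a non-unit. By Lemma 2(c), each $kf^{(i)}$ vanishes on $V$. By Lemma 4(b), $kf$ vanishes on $V^n$. Hence $f(V^n)\subseteq V$.

*Step 2: construction of $d$.* Take $g\in V$ and $v$ with $b=g(v)\ne0$. Since $\rho<\infty$, the pair $(b,b)$ is not independent at $\phi^*(v)$. By (P3), some binary $f\in\mathcal P$ witnesses this. The case $f_v(b,0)=f_v(0,b)=0\ne f_v(b,b)$ would make $g$ interact with itself. So, after exchanging arguments if necessary, $f_v(b,b)=0\ne f_v(b,0)$.

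Thus $x\mapsto f(x,x)$ is a non-unit and $f^{(1)}$ is a unit. The operation $d=(f^{(1)})^-f\in e\mathcal P$ has the stated properties.

The map $t(y)=d(0,y)$ is also a unit. Otherwise $d(x,d(x,y))$ would send $(g,0)$ and $(0,g)$ to $0$ and $(g,g)$ to $g$, which is an interaction.

*Step 3: if $g_1,h\in V$ and $d(g_1,h)=0$, then $g_1=h$.* Put $q(x,y)=d(d(x,y),t(y))$. On $V$ we have $q(x,0)=x$ and $q(0,y)=0$. Lemma 4(b) gives $d(g,q(g,h))=0$. Since $d(g,0)=g\neq0$, it follows that $q(g,h)\ne0$. By (P2), $q(\cdot,h)$ is therefore a unit, so it is injective on $V$. Finally, $d(g_1,h)=0=d(h,h)$ gives $q(g_1,h)=q(h,h)$.

*Step 4: if $f_1,f_2\in e\mathcal P$ and $f_1^{(i)}=f_2^{(i)}$ on $V$ for all $i$, then $f_1=f_2$ on $V^n$.* Apply Lemma 4(b) to $d(f_1,f_2)$, and then use Step 3.

*Step 5: the vector space.* Define $x+y=d(x,t^-(y))$. Since $t$ permutes each $U_v$, on $V$ we have $x+0=0+x=x$ and $x+t(x)=0$. By Step 4, addition is commutative and associative, and every unary member of $e\mathcal P$ is additive on $V$.

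The maps $V\to V$ induced by these unary members therefore form a finite ring. By Lemma 1, each nonzero element of the ring is invertible. By Wedderburn's theorem, it is a field. ∎

These operations act coordinatewise. Hence $\{g(v):g\in V\}$ is a vector space over the same field, and evaluation at $v$ is linear. In particular, the field has at most $r$ elements.

### 4.4 Bounding the Dimension of an Output

Let $G$ be any set of nonzero mappings belonging to the sets $V$ of kept charts. Consider each chart $c$ that contains members of $G$.

- If these members all have the same support, choose one of them and call it an *atom*.
- Otherwise $c$ is linear, and we let $Y_c$ be their span.

Say that $T$ *covers* $G$ if it meets the support of every atom and no nonzero member of any $Y_c$ vanishes on $T$. Every repair covers $G$.

**Lemma 6.** There are a mixed space $L$ and subspaces $X_v$ of dimension at most $\rho$ such that $T$ covers $G$ exactly when $\sum_{v\in T}X_v=L$.

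*Proof.* *Removing redundancy.* Discard an atom whenever its support contains the support of another remaining atom. Then replace each $Y_c$ by
$$Z_c=\bigcap_{A}\ \sum_{w\in A}\{h\in Y_c:h(w)=0\},$$
where $A$ ranges over the supports of the remaining atoms. If there are no atoms, put $Z_c=Y_c$. When $T$ meets every $A$, each member of $Y_c$ vanishing on $T$ lies in $Z_c$. So neither change affects which sets cover $G$.

*The subspaces.* Let $L$ be the direct sum of one copy of $\mathbb F_2$ for each atom and the dual space of each $Z_c$. Let $X_v$ be the direct sum of

- the copies of $\mathbb F_2$ whose atoms are nonzero at $v$, and
- for each $c$, the space of functionals on $Z_c$ that factor through evaluation at $v$.

Then covering is equivalent to spanning.

Fix $v$. List the atoms that are nonzero at $v$. For each $Z_c$, append members whose values at $v$ form a basis of $\{h(v):h\in Z_c\}$. Call the list $g_1,\dots,g_n$, and put $b_i=g_i(v)$. Then $n=\dim X_v$, and no two members of the list interact. By (P3), the bound $n\le\rho$ follows once we prove, for every $n$-ary $f\in\mathcal P$, that
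$$f_v(b_1,\dots,b_n)=0\iff f^{(i)}_v(b_i)=0\ \text{ for all } i.\tag{2}$$

Call $i$ *active* if $f^{(i)}_v(b_i)\ne0$, that is, if $f^{(i)}$ is a unit of the chart of $g_i$. If no index is active, Lemma 4(b) gives $f(\bar g)=0$. Suppose some index is active. We must show that $f_v(\bar b)\ne0$.

*Reduction to one chart.* Choose an active index, say $1$, whose chart $(u,e)$ minimizes $\sum_w|U_w|$. It suffices to prove the claim for $(f^{(1)})^-f$, so replace $f$ by this operation. No new index becomes active. Now $f=ef$, and $f^{(1)}$ is the identity on every $U_w$.

If $j$ is still active, with chart $(u',e')$, then $f^{(j)}$ maps every $U'_w$ injectively into $U_w$. By our choice, these maps are bijections. By Lemma 2(b), the charts coincide. So all active indices belong to the chart of $g_1$.

*Case 1: $g_1$ belongs to some $Z_c$.* Let $I$ be the set of indices belonging to this chart. Put $s(\bar x)=\sum_{i\in I}f^{(i)}(x_i)$, with any fixed bracketing, so that $s\in\mathcal P$. For every $i$ we have $s^{(i)}(g_i)=f^{(i)}(g_i)\in V$. Lemma 4(b), applied to $d(s,f)$, gives
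$$d(s(\bar g),f(\bar g))=0.$$
The value $s_v(\bar b)$ is a linear combination of basis vectors in which $b_1$ has coefficient $1$, so it is nonzero. Since $d(x,0)=x$, the value $f_v(\bar b)$ cannot be $0$.

*Case 2: $g_1$ is an atom, with support $A$.* Then $1$ is the only active index. Consider tuples $\bar z=(z_2,\dots,z_n)$ with $z_j\in\{0,g_j\}$ if $g_j$ is an atom, and $z_j\in Y_c$ if $g_j\in Z_c$. Lemma 4(b) gives $f(0,\bar z)=0$, so $f(\cdot,\bar z)\in\mathcal P_1$. By Lemma 1(c), the support of $f(g_1,\bar z)$ is either empty or $A$. If two such tuples agree at some $w\in A$, the same alternative holds for both.

We can move from $\bar0$ to $(g_2,\dots,g_n)$ so that consecutive tuples agree somewhere on $A$. Indeed, every other atom vanishes somewhere on $A$, and every member of $Z_c$ is a sum of members of $Y_c$ that each vanish somewhere on $A$. Since $f(g_1,\bar0)=g_1$, the support of $f(\bar g)$ is $A$, which contains $v$. This proves (2). ∎

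*Proof of Theorem 1.* Let $G$ contain all nonzero members of $V$ for all kept charts. By Lemma 3, the sets covering $G$ are exactly the repairs. Apply Lemma 6. ∎

## 5 Algorithms and Complexity

### 5.1 Constraint Repair

A *line* is a subspace of dimension two. A *matching* is a set of lines whose sum is direct.

**Theorem 2 (Matroid Parity in Mixed Spaces).** Given a family of lines in a mixed space over fields of bounded size, a largest matching can be found in polynomial time.

The proof is in the appendix. The repair algorithm builds the representation gradually, using a CSP solver to find the shortcuts it has missed.

**Algorithm 1 (Repair by Spanning Sets).**

1. If $\phi^*$ is invalid, report this and stop. Otherwise compute the kept charts and set $G=\emptyset$.
2. Construct the subspaces of Lemma 6 for $G$.
3. Find a spanning set $T$. If $\rho\le2$, take a smallest one. Otherwise repeatedly add an output that increases the dimension most.
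4. If $T$ is a repair, return it.
5. Find a nonzero valid mapping of inclusion-minimal support that vanishes on $T$. Convert it by Lemma 3, add the result to $G$, and go to step 2.

**Theorem 3 (Algorithm Correctness).** Suppose $\Gamma$ is Taylor and $\rho<\infty$. Algorithm 1 runs in polynomial time. For valid $\phi^*$, it returns a repair of size at most $H_\rho\cdot\mathrm{opt}$, where $H_\rho=1+\frac12+\dots+\frac1\rho$. If $\rho\le2$, the repair is optimal.

*Proof.* *Implementation.* Minimal deviations, charts, the sets $W_v$, links and inverses are all found by polynomially many searches of the form (P4). Lemma 5 gives the addition tables of a linear chart. To obtain its scalars, fix a nonzero value $b=g(v)$ of a known member $g$. For each $b'\in U_v$, search for $m$ with $m_v(b)=b'$, and take $em$. Step 2 is then linear algebra.

Step 4 uses at most $r|N|$ satisfiability tests. For step 5, go through the outputs and pin each one to $0$ whenever a nonzero valid mapping survives.

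*Step 3.* Suppose $\rho\le2$, and let $\nu$ be the size of a largest matching among the two-dimensional $X_v$. Extending this matching gives a spanning set of size at most $\nu+(\dim L-2\nu)$. Conversely, order any spanning set $T$. The members that raise the dimension by two form a matching, so $\dim L\le|T|+\nu$. Theorem 2 therefore yields a smallest spanning set.

For larger $\rho$ we use the theorem of Wolsey (1982). For a monotone integer-valued submodular function that is $0$ on the empty set and at most $\rho$ on singletons, greedy covering is within $H_\rho$ of optimal. The function $T\mapsto\dim\sum_{v\in T}X_v$ has these properties.

Every repair covers $G$, so both guarantees also hold relative to $\mathrm{opt}$.

*Termination.* The mapping added in step 5 vanishes on a set that covers $G$. So it is the first member of its chart, or it introduces a second support in that chart, or it enlarges $Y_c$. Each chart receives at most $2+|N|\log_2r$ mappings. ∎

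### 5.2 Hardness Results

**Theorem 4.** Let $n$ denote the size of the instance. The following hold even when $\phi^*$ is supplied with an extension to a satisfying assignment.

- (a) If $\rho\ge3$, approximating $\mathrm{MinRepair}(\Gamma)$ within some absolute constant greater than $1$ is NP-hard.
- (b) If $\rho=\infty$, approximating it within $2^{(\log n)^{1-\varepsilon}}$ is NP-hard for every $0<\varepsilon<1$.

*Proof.* A *block* of arity $k$ is a set of variables indexed by $S^k$, with the $\Gamma$-constraints saying that their values form a polymorphism. We impose identities between blocks by identifying variables. For each $c\in S$, identify the entries $(c,\dots,c)$ of all blocks and make the result an output, called an *anchor*.

In the intended solution, every block is the projection onto its first argument $x_0$. Pinning the $r$ anchors forces all blocks to be idempotent.

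*(a)* Let $(b_1,\dots,b_k)$ be independent at $a$. Take a Set Cover instance with distinct nonempty sets, in which each element $y$ has a colour $i(y)\le k$ and no set repeats a colour.

For each element $y$, create a block $F_y(x_0,x_1)$. For each set $\sigma=\{y_1,\dots,y_l\}$, create a block $F_\sigma(x_0,\dots,x_l)$. For each $j$, impose
$$F_\sigma(x_0,x_0,\dots,x_0,x_j,x_0,\dots,x_0)=F_{y_j}(x_0,x_j).$$
Besides the anchors, the outputs are the entries $o_\sigma=F_\sigma(a,b_{i(y_1)},\dots,b_{i(y_l)})$.

For an element $y$, let every block that has an argument for $y$ project onto that argument, and let all other blocks project onto $x_0$. This solution differs from $\phi^*$ on exactly the outputs $o_\sigma$ with $y\in\sigma$. So every repair contains a set cover.

Conversely, pin the anchors and a set cover. Independence gives $F_y(a,b_{i(y)})=a$ for all $y$, and then $o_\sigma=a$ for all $\sigma$. Thus the minimum cover size $\tau$ satisfies
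$$\tau\le\mathrm{opt}\le\tau+r.\tag{3}$$

Vertex Cover on cubic graphs is NP-hard to approximate within some constant greater than $1$ (Alimonti and Kann 2000). Let such a graph have $m$ edges and optimum $\tau_0\ge m/3$. Subdivide each edge twice. The new optimum is $\tau_0+m\le4\tau_0$, and a cover of size $t$ yields a cover of the original graph of size at most $t-m$.

The new graph has a proper 3-edge-colouring: colour the edges at each original vertex differently, and then colour the middle edges. Apply the construction with $k=3$, taking edges as elements and vertices as sets. For $\eta\le1$, a $(1+\eta)$-approximate repair gives an original cover of size at most $(1+4\eta)\tau_0+2r$. Graphs with bounded $\tau_0$ can be solved directly, so (a) follows.

*(b)* Let $(b,b)$ be independent at $a$. A *wire* $x$ is a binary block $F_x$. It is *on* if $F_x(a,b)\ne a$. A *gate* $z=x+y$ is a ternary block $F$ with
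$$F(x_0,x_1,x_0)=F_x(x_0,x_1),\quad F(x_0,x_0,x_1)=F_y(x_0,x_1),\quad F(x_0,x_1,x_1)=F_z(x_0,x_1).$$
Gates have two properties.

- With the anchors pinned, $z$ is on exactly when $x$ or $y$ is on.
- Every $0/1$ assignment to the wires that satisfies the gate equations over the integers gives a solution consisting of projections. In it, the wires of value $1$ are on and the others are off.

The three gates $x=p+q$, $y=q+t$, $z=x+t$, with new wires $p,q,t$, implement $z=x\vee y$ in both senses.

Let $\Theta$ be a monotone formula with binary connectives. Give each node a wire. At an AND node, make its wire the sum of its children's wires. At an OR node, identify its wire with those of both children. For each variable $v$, create a new wire equal to the disjunction of the leaves labelled $v$. Its entry $(a,b)$ is the output $o_v$.

Suppose a set $T$ of variables does not satisfy $\Theta$. Give the root value $1$, and pass this value to one false child at each AND node and to both children at each OR node. Give the other nodes value $0$. This yields a shortcut that agrees with $\phi^*$ on the anchors and on all $o_v$ with $v\in T$. So every repair yields a satisfying set.

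Suppose $T$ satisfies $\Theta$, and pin its outputs and the anchors. By induction from the leaves, every node true under $T$ is off. So the root is off, and by induction from the root, every node is off. Hence all $o_v$ equal $a$.

Thus (3) holds with $\tau\ge1$ the smallest size of a satisfying set. Approximating $\tau$ within $2^{(\log|\Theta|)^{1-\varepsilon}}$ is NP-hard for every $0<\varepsilon<1$ (Dinur and Safra 2004). Our instance has size polynomial in $|\Theta|$, and $\mathrm{opt}\le(r+1)\tau$. This proves (b). ∎

*Remark.* The factor $\rho$ in Corollary 1 is best possible for every language of finite rank. For $\rho\ge2$, apply construction (a) to $t$ disjoint groups of $\rho$ elements, with the groups and all singletons as sets. Some inclusion-minimal repair contains all $\rho t$ singletons, while $\mathrm{opt}\le t+r$.

### 5.3 The Classification

**Theorem 5.** Every finite language $\Gamma$ falls into exactly one of the following cases, and the case is computable from $\Gamma$.

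1. $\Gamma$ is Taylor and $\rho\le2$. Then $\mathrm{MinRepair}(\Gamma)$ is solvable in polynomial time.
2. $\Gamma$ is Taylor and $3\le\rho<\infty$. Then it is approximable within $H_\rho\le1+\ln\rho$ in polynomial time, and NP-hard to approximate within some constant greater than $1$.
3. $\Gamma$ is Taylor and $\rho=\infty$. Then it is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ for every $0<\varepsilon<1$.
4. $\Gamma$ is not Taylor. Then deciding whether $\phi^*$ is valid is NP-complete.

*Proof.* Cases 1–3 follow from Theorems 3 and 4. For case 4, take a $\Gamma$-instance with some variables fixed. Make those variables the outputs, and let $\phi^*$ record their labels. Then $\phi^*$ is valid exactly when the instance is satisfiable. Computability follows from Proposition 1 and a search through the 4-ary operations on $S$. ∎

By Proposition 1, case 2 requires at least four concept labels. For Boolean concepts the rank is $1$ or $\infty$. So either every inclusion-minimal repair is optimal, or no constant approximation factor is achievable unless P = NP.

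## 6 Conclusion

For languages with tractable inference, one computable number determines whether minimal repair can be solved exactly, can only be approximated within a constant, or cannot be approximated within any constant. When finite, the same number is the exact worst-case loss of a repair with no redundant pins.

Several variants remain open. The algorithms also apply without auxiliary variables, but the lower bounds use them, and forbidding them may make some languages easier. We have not classified non-Taylor languages of finite rank under a promise that $\phi^*$ is valid, nor the setting with a global bijectivity constraint. Finally, the best approximation ratio for each language in cases 2 and 3 is not determined here.

## Appendix: Full Proof of Theorem 2

Notation in this appendix is local. All constructions use polynomially many linear algebra operations.

### A.1 Swaps

Let $E$ be the given indexed family of lines. A *point* is a subspace of dimension one. For a set $D$ of lines, $\langle D\rangle$ denotes their sum.

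The *dependencies* of $D$ are the elements of the kernel of the summation map $\bigoplus_{f\in D}f\to L$. They form a mixed space of dimension $2|D|-\dim\langle D\rangle$. A *circuit* is a minimal non-matching. We call $D$ a *flower* if its dependency space has dimension one. A flower contains exactly one circuit, the common support of its nonzero dependencies.

Suppose $B$ is a matching, $e\not\subseteq\langle B\rangle$, and $B+e$ is not a matching. Then $B+e$ is a flower, whose circuit we call $C(B,e)$. For each $f\in C(B,e)$, the set $B+e-f$ is a matching whose span does not contain $f$. We call this step a *swap*.

**Lemma 7.** Let $M$ be a matching, $A$ a subspace with $\langle M\rangle\cap A=0$, and $D$ a set of lines. By swaps that preserve $\langle M\rangle\cap A=0$, we can reach one of the following outcomes:

- (a) $M+f$ is a matching for some $f\in D$ with $f\not\subseteq\langle M\rangle+A$;
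- (b) some circuit $C\subseteq D$ has $\langle C\rangle\cap A=0$;
- (c) $\langle D\rangle\subseteq\langle M\rangle+A$.

*Proof.* If (c) fails, choose $f\in D$ not contained in $\langle M\rangle+A$. If (a) fails, then $M+f$ is a flower, and counting dimensions gives $\langle M+f\rangle\cap A=0$. If its circuit lies in $D$, we have (b). Otherwise swap $f$ for a line outside $D$. This increases $|M\cap D|$. ∎

**Lemma 8.** Let $F$ be a set of lines with $\dim\langle F\rangle\ge2\mu+2$. Suppose we are given

- a nonempty list of matchings of size $\mu$ in $F$ whose spans have intersection $0$, and
- a list of flowers of size $\mu+1$ in $F$ whose circuits cover $F$ and form a connected hypergraph.

Then we can find a matching of size $\mu+1$ in $F$.

*Proof.* Say that a matching $B$ of size $\mu$ *exposes* points $p,q$ if $\dim(\langle B\rangle+p+q)=2\mu+2$. Any listed matching exposes two points that lie on lines of $F$. Choose listed circuits $C_1,\dots,C_t$, with consecutive ones intersecting, such that $p\subseteq\langle C_1\rangle$ and $q\subseteq\langle C_t\rangle$.

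*Shortening the chain.* If $t>1$, choose a point $x$ on a line of $C_1\cap C_2$, and a listed matching $M$ whose span avoids $x$. Apply Lemma 7 with $A=x$ and $D=B$. Outcome (a) finishes the proof, and (b) is impossible. In outcome (c), $M$ exposes $p,x$ or $x,q$, and this pair has a shorter chain. So we may assume that $B$ exposes $p,q\subseteq\langle C\rangle$, where $C$ is the circuit of a flower $D$ of size $\mu+1$.

*One circuit.* Since $\dim\langle D\rangle=2\mu+1$, some $g\in B$ is not contained in $\langle D\rangle$. Choose $f\in C$. If $D+g-f$ is a matching, we are done. Otherwise it contains a circuit $C'\ne C$. Then $D+g$ has a two-dimensional dependency space, its span has dimension $2\mu+2$, and $D+g-f$ is a flower.

If $C\cap C'=\emptyset$, choose $h\in C'\setminus B$. The set $D+g-h$ is a flower with circuit $C$, and it contains more lines of $B$ than $D$ does. Repeat with this flower.

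Otherwise let $\delta$ be a nonzero dependency of $C$. The vector
$$\sum_{h\in C\setminus C'}\delta_h=-\sum_{h\in C\cap C'}\delta_h$$
is nonzero, because $C\setminus C'$ is a nonempty proper subset of $C$. It lies in a single summand of $L$, so it spans a point $x$.

Every circuit in $D+g$ has $x$ in its span. This is clear for circuits containing $C\setminus C'$. A circuit missing some $h\in C\setminus C'$ lies in the flower $D+g-h$, so it equals $C'$, which contains $C\cap C'$.

Apply Lemma 7 to $D+g$, with $A=x$ and a listed matching whose span avoids $x$. We have just excluded (b), and (c) fails by dimension. So (a) holds. ∎

### A.2 Progress

The algorithm keeps a nonempty list $\mathcal B$ of matchings of a common size $\nu$, starting with the empty matching. Put
$$K=\bigcap_{B\in\mathcal B}\langle B\rangle,\qquad E_0=\{e\in E:e\subseteq K\}.$$
Let $H$ be the hypergraph on $E$ whose edges are the circuits $C(B,e)$ with $B\in\mathcal B$.

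*Progress* means finding either a larger matching, or a matching of size $\nu$ whose addition to $\mathcal B$ decreases $\dim K$ or the number of components of $H$. In the first case we restart from the larger matching, and in the second we add to the list. Progress occurs $O(|E|^2)$ times. So it suffices to make progress or prove optimality in polynomial time.

For every matching $B\subseteq E$ of size $\nu$ that we encounter, we test $B$, its one-line extensions and its swaps for progress. If there is none, then:

> (∗) $K\subseteq\langle B\rangle$. For every $e\in E$ not contained in $\langle B\rangle$, the circuit $C(B,e)$ exists, lies in one component of $H$, and avoids $E_0$.

In particular, the lines of $E_0$ are isolated in $H$, and every other line lies in an edge of $H$.

Put $K(B)=K\cap\langle B\setminus E_0\rangle$, so that $K=K(B)\oplus\langle B\cap E_0\rangle$. A swap that brings in $e$ leaves $K(B)$ unchanged. Indeed, by (∗), the space $K\cap\langle(B\setminus E_0)+e\rangle$ meets $\langle B\cap E_0\rangle$ trivially. It contains both the old and the new complement, so it equals both.

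**Lemma 9.** Let $B\in\mathcal B$. Suppose either that

- $F$ is a component of $H$ outside $E_0$, and $M$ is a matching in $F$; or that
- $F=E$, and $M$ is a matching of size $\nu$ consisting of lines of $E$ and possibly one extra line $\ell\subseteq K$.

Then we can either make progress, or modify $B$ by swaps and $M$ by swaps and additions until $B\cap F$ and $M$ have the same lines not contained in $K$. When $F=E$, no additions occur and $\ell$ stays in $M$.

*Proof.* We show how to increase $|B\cap M|$. If some $e\in M$ is not contained in $\langle B\rangle$, swap it into $B$ for a line outside $M$.

Otherwise choose a line $x\not\subseteq K$ in the symmetric difference of $B\cap F$ and $M$. Choose $B^*\in\mathcal B$ with $x\not\subseteq\langle B^*\rangle$. As long as $\langle M\rangle\subseteq\langle B\rangle$, we have $x\subseteq\langle B\rangle$, so some $g\in B^*$ is not contained in $\langle B\rangle$. There are four cases.

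1. If $g\notin F$, swap it into $B$ for a line outside $B^*$.
2. If $g\in F$ and $C(M,g)=C(B,g)$, swap it into both matchings for the same line outside $B^*$.
3. If $g\in F$ and $M+g$ is a matching, add it to $M$, and swap it into $B$ for a line outside $M$.
4. If $g\in F$ and the two circuits differ, swap it into each matching for a line outside the other. This is possible because a flower has only one circuit.

Cases 3 and 4 increase $|B\cap M|$. Cases 1 and 2 preserve this number and the symmetric difference, and they increase $|B\cap B^*|$. So they occur at most $\nu$ times in succession.

If $F=E$ and $M\subseteq E$, case 3 is progress. If $\ell\in M$, and either case 3 occurs or $\ell\in C(M,g)$, then $M-\ell+g$ is a matching of size $\nu$ in $E$ whose span does not contain $\ell$. This is also progress. ∎

Applying Lemma 9 either makes progress or establishes the following facts for the matchings to which it is applied.

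- **(M1)** A matching in a component $F$ outside $E_0$ has at most $|B\cap F|$ lines, since swaps preserve $|B\cap F|$. In particular, $\nu_F:=|B\cap F|$ is the same for all $B\in\mathcal B$.
- **(M2)** The space $K':=K(B)$ is the same for all $B\in\mathcal B$.
- **(M3)** If $M$ contains an extra line $\ell\subseteq K$, then $\ell\cap K'=0$. Indeed, at the end $K'\subseteq\langle B\setminus E_0\rangle\subseteq\langle M-\ell\rangle$.

### A.3 Completing the Proof

*Case 1: $K'=0$.* Let $F$ be a component outside $E_0$. The spans of the matchings $B\cap F$, for $B\in\mathcal B$, have intersection contained in $K'=0$. The edges of $H$ in $F$ are the circuits of flowers $(B\cap F)+e$. If $\dim\langle F\rangle\ge2\nu_F+2$, Lemma 8 and (M1) give progress.

If this happens for no $F$, every matching has at most $\nu_F$ lines in each $F$. It also has at most $\frac12\dim K=|B\cap E_0|$ lines in $E_0$. These bounds sum to $\nu$, so $\nu$ is optimal.

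*Case 2: $k=\dim K'>0$.* From any matching we can delete at most $k$ lines so that its span meets $K'$ trivially. To do so, repeatedly delete a line used in expressing a nonzero vector of the intersection. For $B\in\mathcal B$, this deletes no line of $E_0$.

We will either prove optimality or find a matching $M$ and a subspace $A\subseteq K$ with
$$\langle M\rangle\cap A=0,\qquad |M|+\dim A\ge\nu+1,\qquad\dim(A\cap K')\ge\dim A-1.\tag{4}$$

If fewer than $k$ lines are deleted from some $B\in\mathcal B$, then (4) holds with $A=K'$. Otherwise pass to $L/K'$, keeping the lines whose images have dimension two. The reduced matchings have size $\nu-k$, and their spans have intersection $K/K'$. Each of them contains lines spanning this intersection, so Case 1 applies in the quotient.

Run Case 1 there, repeating whenever the only progress is a merger of components. There are three possible outcomes.

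- The size $\nu-k$ is optimal in the quotient. Then $\nu$ is optimal in $L$.
- We find a larger matching in the quotient. Then (4) holds with $A=K'$.
- We find a matching of size $\nu-k$ whose span does not contain $K/K'$. Then (4) holds with $A=K'+z$ for a suitable point $z\subseteq K$.

It remains to turn (4) into progress. If $|M|>\nu$, we are done. Otherwise shrink $A$ until $|M|+\dim A=\nu+1$. Shrinking preserves the other two conditions in (4).

While $\dim A\ge3$, we have $\dim(\langle M\rangle+A)<2\nu$. Lemma 7, with $D\in\mathcal B$, must then end in outcome (a). The span of the enlarged matching meets $A$ in dimension at most one. Replace $A$ by a subspace of codimension one that meets this span trivially. Conditions (4) still hold.

If $\dim A=1$, then $M$ has size $\nu$ and its span does not contain $K$, which is progress. If $\dim A=2$, then $\ell=A$ is a line that meets $K'$ nontrivially, and $M+\ell$ is a matching of size $\nu$. By (M3), applying Lemma 9 to it gives progress. ∎
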